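# Limits of Gaussian graphical model estimation with correlated measurement error

Claude

*Autonomous unpublished manuscript*

## Public summary

- Correlated additive errors can make a graph of degree $K$ polynomially harder to estimate, even when their covariance is known and their variances are bounded.
- For large $K$ and $\log p\ge4(\log K)^2$, the sample size needed for consistency in spectral norm is of order $K^3\log p$, instead of $K^2\log p$.
- The exponent $3/2$ of $K$ in the spectral rate cannot be lowered even for Gaussian errors with a fully known law.

**Abstract:** A precision matrix with bounded spectrum and at most $K$ edges per node can be estimated in spectral norm at the rate $K\sqrt{\log p/n}$, from clean data or under independent additive errors. We show that this fails for errors that are correlated across coordinates, with known covariance and sub-Gaussian coordinates. For large $K$, $n\ge K^2\log p$ and $p\ge(K+1)^2$, the minimax rates are $K\sqrt{\log p/n}$ entrywise and $K^{3/2}\sqrt{\log p/n}$ in the maximum row sum norm. If also $\log p\ge4(\log K)^2$, the minimax spectral rate is $\min\{1,K^{3/2}\sqrt{\log p/n}\}$. For Gaussian errors with a known law, we prove a spectral lower bound of order $K^{3/2-\gamma}/\sqrt n$ for every $\gamma\in(0,1/2]$, when $K$ is large and $n,p\ge K^{120/\gamma}$. The results hold for any fixed condition number bound above one and any fixed positive noise level. The spectral examples are built from a hierarchy of expander graphs.

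**Keywords:** Gaussian graphical model; measurement error; minimax lower bound; spectral norm; expander graph

**2020 Mathematics Subject Classification:** 62H12; 62H22; 62C20

## 1 Introduction

A sparse precision matrix describes the conditional dependence among many variables, such as the expression levels of genes. These variables are often measured together, on one specimen or one instrument, so their measurement errors may be correlated. This paper determines what such correlation can cost. Throughout, $n$ is the sample size, $p$ the dimension, $K$ the maximum degree, and $\epsilon=\sqrt{\log p/n}$.

For clean data, Refs. [1, 2] introduced linear programming estimators whose error bounds involve the matrix $l_1$ norm of the precision matrix. This norm can be of order $\sqrt K$ when the spectrum is bounded. Ref. [3] removed it and obtained the spectral rate $K\epsilon$, and Ref. [4] proved a matching lower bound. The bound of Ref. [4] also displays the $l_1$ norm. That factor comes from rescaling a diagonally dominant matrix, however, so it gives nothing beyond $K\epsilon$ for a bounded spectrum. Ref. [5] obtained the entrywise rate, which is $\epsilon$ when $K\epsilon\le1$. Ref. [6] recovers edges of strength $\omega_0$ from $O(K\omega_0^{-2}\log p)$ observations.

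For corrupted data, Ref. [7] retains the spectral rate $K\epsilon$ when the error vector is sub-Gaussian with a bounded parameter in every direction. Ref. [8] gives minimax bounds for regression with independent errors, and Ref. [9] treats errors that are dependent across observations. Other methods start from a surrogate covariance matrix that is only required to be accurate entry by entry [10, 11].

Wang [12] combined such a surrogate with the method of Ref. [13] to obtain the estimator COCOISEE. The model and the algorithm of Ref. [12] accept an arbitrary known error covariance. The theory assumes independent error entries and an irrepresentable condition, and gives an entrywise error $O(\lambda)$ when $\lambda K\to0$. The regression bound behind it [10, Theorem 1] applies to penalties $\lambda$ of order at least $K\epsilon$. The resulting guarantee is therefore $K\epsilon$ for $n\gg K^4\log p$.

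We find the best possible guarantees in the additive model of Ref. [12], with a general error covariance and no irrepresentable condition. Table 1 summarizes them.

**Table 1.** Minimax rates for a bounded spectrum, large $K$ and $K\epsilon\le1$. The clean rates hold under the growth conditions of Refs. [3–5].

| Loss | Clean data | Correlated errors | Dimension used for our lower bound |
|---|---|---|---|
| Entrywise | $\epsilon$ | $K\epsilon$ | $p\ge(K+1)^2$ |
| Maximum row sum | $K\epsilon$ | $K^{3/2}\epsilon$ | $p\ge(K+1)^2$ |
| Spectral | $K\epsilon$ | $\min\{1,K^{3/2}\epsilon\}$ | $\log p\ge4(\log K)^2$ |

Thus the sample size condition can be weakened to $n\ge K^2\log p$, while the entrywise rate $K\epsilon$ cannot be improved in this model. The upper bounds follow from known arguments. Our contribution is the lower bounds, and chiefly the spectral one. It rests on two sparse, well-conditioned precision matrices at constant spectral distance whose inverses agree entrywise up to $O(K^{-3/2})$. A randomized version of this example gives every exponent below $3/2$ for Gaussian errors with a known law, once $n$ and $p$ exceed a suitable power of $K$. To our knowledge, neither result was known.

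Section 2 gives the model and an estimator. Section 3 states the results, Section 4 constructs the examples, and Section 5 concludes. The proofs are in the Appendix.

**Notation.** For a matrix, $\|\cdot\|_{\max}$, $\|\cdot\|_\infty$, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the entrywise maximum, maximum absolute row sum, spectral and Frobenius norms, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. We write $A\preceq B$ if $B-A$ is positive semidefinite, $[m]=\{1,\dots,m\}$, and $J_m=m^{-1}\mathbf 1_m\mathbf 1_m^{\mathrm T}$. The positive constants $c$, $C$ and $K_0$ depend only on $M$ and $\sigma$ below, and on $\gamma$ where it appears. Their values may change between occurrences.

## 2 Gaussian graphical model under correlated measurement errors

### 2.1 Model setting

We observe $n$ independent copies $z_1,\dots,z_n$ of

$$z=x+a,\qquad x\sim N(0,\Sigma),\qquad a\sim Q,$$

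where $x,a\in\mathbb R^p$ are independent. The error law $Q$ has mean zero and a known covariance matrix $\Sigma^A$. The targets are $\Omega=\Sigma^{-1}$ and its support. Estimators may depend on $\Sigma^A$ and on all the parameters of the classes in Section 3.1.

### 2.2 A convex estimator

Let $\hat\Sigma=n^{-1}\sum_kz_kz_k^{\mathrm T}-\Sigma^A$. As in Ref. [2], compute

$$\hat\omega_i\in\operatorname{argmin}\{\|\omega\|_1:\|\hat\Sigma\omega-e_i\|_\infty\le\mu\},\qquad \mu=C_0M\sqrt{K+1}\,\epsilon,\tag{1}$$

where $C_0$ is a large constant. Set $\hat\omega_i=0$ if the program is infeasible. Let $\hat W$ have rows $\hat\omega_i^{\mathrm T}$. Adapting the symmetrization of Ref. [1], let $\hat\Omega$ minimize

$$\max\{\|\Omega'-\hat W\|_\infty,\ \sqrt K\,\|\Omega'-\hat W\|_{\max}\}\tag{2}$$

over symmetric $\Omega'$ with $M^{-1}I\preceq\Omega'\preceq MI$. Both steps are convex.

## 3 Theoretical properties

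### 3.1 Technical conditions

Fix $M>1$ and $\sigma>0$, and put $\eta=(1-M^{-1})/10$.

**Condition 1.** (Sparsity and spectrum) $\Omega$ belongs to the class $\mathcal G(M,K)$ of symmetric matrices with eigenvalues in $[M^{-1},M]$ and at most $K\ge1$ nonzero off-diagonal entries per row.

**Condition 2.** (Sub-Gaussian coordinates) $Q$ belongs to the class $\mathcal Q(\Sigma^A)$ of centered laws with covariance $\Sigma^A$ such that $\mathbb Ee^{ta_j}\le e^{\sigma^2t^2/2}$ for all $j$ and $t$.

**Condition 3.** (Sample size) $n\ge K^2\log p$.

Condition 1 is Condition 6 of Ref. [12]. Condition 2 keeps the tail requirement of its Condition 4 and drops the requirement that the entries be i.i.d. In particular, $N(0,\Sigma^A)$ satisfies Condition 2 whenever $\max_j\Sigma^A_{jj}\le\sigma^2$.

### 3.2 Main results

**Theorem 1.** Under Conditions 1–3, with probability at least $1-2/p$,

$$\|\hat\Omega-\Omega\|_{\max}\le CK\epsilon,\quad \|\hat\Omega-\Omega\|_\infty\le CK^{3/2}\epsilon,\quad \|\hat\Omega-\Omega\|_2\le C\min\{1,K^{3/2}\epsilon\}.$$

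The first two bounds are already sharp for Gaussian errors. Infima below range over all estimators.

**Theorem 2.** Let $K\ge K_0$ and $p\ge(K+1)^2$.

(a) Under Condition 3, there is a known Gaussian error law satisfying Condition 2 for which

$$\inf_{\tilde\Omega}\sup_{\Omega\in\mathcal G(M,K)}\Pr(\|\tilde\Omega-\Omega\|_{\max}\ge cK\epsilon)\ge\frac12,\qquad \inf_{\tilde\Omega}\sup_{\Omega\in\mathcal G(M,K)}\Pr(\|\tilde\Omega-\Omega\|_\infty\ge cK^{3/2}\epsilon)\ge\frac12.$$

(b) Let $0<\omega_0\le c$ and $K_*=\min\{K,\omega_0^{-2}\}$. Consider the matrices in $\mathcal G(M,K)$ whose nonzero entries have magnitude at least $\omega_0$. If $n\ge CK_*^2\omega_0^{-2}\log p$, their support can be recovered with probability at least $1-2/p$ under Condition 2. If $n\le cK_*^2\omega_0^{-2}\log p$, there is a known Gaussian error law satisfying Condition 2 under which every method fails with probability at least $1/2$ for one of them.

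A large row sum does not imply a large spectral norm, so the third bound needs a different example.

**Proposition 1.** Let $K\ge K_0$ and $0<t\le\eta$. In some dimension $q\le K^{\log_2K+3}$, there are $\Omega_0,\Omega_1\in\mathcal G(M,K)$ and a matrix $\Gamma\succeq0$ with diagonal entries at most one such that

$$\frac t2\le\|\Omega_1-\Omega_0\|_2\le2t,\qquad-\delta\Gamma\preceq\Omega_1^{-1}-\Omega_0^{-1}\preceq\delta\Gamma,\qquad\delta=CtK^{-3/2}.\tag{3}$$

For $\gamma\in(0,1/2]$, the same holds with $q\le K^{60/\gamma}$ and $\delta=CtK^{-3/2+\gamma}$.

The matrices $\delta\Gamma\pm(\Omega_1^{-1}-\Omega_0^{-1})$ are positive semidefinite with diagonal entries at most $2\delta$. Hence $\|\Omega_1^{-1}-\Omega_0^{-1}\|_{\max}\le2\delta$. In these dimensions, no argument that uses only Condition 1 and the entrywise accuracy of a surrogate can improve the factor $K^{3/2}$. The next theorem shows that access to the full sample does not help either.

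**Theorem 3.** Let $K\ge K_0$ and $\log p\ge4(\log K)^2$. There is a matrix $\Sigma^A$ such that

$$\inf_{\tilde\Omega}\ \sup_{\Omega\in\mathcal G(M,K),\ Q\in\mathcal Q(\Sigma^A)}\Pr\big(\|\tilde\Omega-\Omega\|_2\ge c\min\{1,K^{3/2}\epsilon\}\big)\ge\frac12.$$

If instead $p\ge K^{120/\gamma}$ with $\gamma\in(0,1/2]$, the same holds with $K^{3/2-\gamma}$ in place of $K^{3/2}$.

Consequently, when $p\to\infty$ with $K\ge K_0$ and $\log p\ge4(\log K)^2$, uniform spectral consistency is possible exactly when $n/(K^3\log p)\to\infty$.

The error laws used for Theorem 3 are finite Gaussian mixtures with a common covariance, and the estimator does not know which one is in force. The exponent persists without this uncertainty.

**Theorem 4.** Let $\gamma\in(0,1/2]$, $K\ge K_0$ and $\min\{n,p\}\ge K^{120/\gamma}$. There is a known Gaussian error law satisfying Condition 2 for which

$$\inf_{\tilde\Omega}\sup_{\Omega\in\mathcal G(M,K)}\Pr\Big(\|\tilde\Omega-\Omega\|_2\ge\frac{cK^{3/2-\gamma}}{\sqrt n}\Big)\ge\frac14.$$

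Taking $p$ to be a large power of $K$ rules out every uniform bound of the form $K^{a}(\log p)^{b}/\sqrt n$ with $a<3/2$.

## 4 Least favorable examples

### 4.1 One shared error

Let $k\le K-1$ be a power of two. Let $H_k$ be the Sylvester Hadamard matrix, which is symmetric, has entries $\pm1$, and satisfies $\|H_k\|_2=\sqrt k$ and $H_k\mathbf 1_k=ke_1$. In dimension $k+2$, define

$$\Omega_0=I+\frac\eta{\sqrt k}\begin{pmatrix}0&\mathbf 1_2\mathbf 1_k^{\mathrm T}\\ \mathbf 1_k\mathbf 1_2^{\mathrm T}&H_k\end{pmatrix},\quad v=\frac1{\sqrt k}\begin{pmatrix}0\\ \mathbf 1_k\end{pmatrix},\quad y=\Omega_0v,\quad\Omega_1=\Omega_0+tyy^{\mathrm T}.\tag{4}$$

The error law is $N(0,\sigma^2kvv^{\mathrm T})$. It adds one common $N(0,\sigma^2)$ variable to the last $k$ coordinates. This hides the edge between nodes 1 and 2, although both nodes are measured exactly.

### 4.2 A hierarchy of expanders

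We need a perturbation that is sparse in the precision matrix but spread out in the covariance matrix. If $P$ is the transition matrix of an expander, the sparse matrix $P^2$ equals the flat matrix $J_m$ plus a remainder of small spectral norm. We cancel this remainder with a smaller flat perturbation on a further, weakly coupled level of nodes. That perturbation is made sparse in the same way, and so on.

**Expanders.** For every perfect square $m$, there is an 8-regular multigraph on $m$ vertices whose adjacency matrix $A_m$ has second largest eigenvalue at most $5\sqrt2$ (Margulis, Gabber and Galil; see Ref. [14, Section 8]). Given $\beta\ge4$, let $r_0$ be the least integer with $0.95^{r_0}\le\eta/\sqrt\beta$, and put $P=(I/2+A_m/16)^{r_0}$. Write $u=\mathbf 1_m/\sqrt m$ and $J=J_m=uu^{\mathrm T}$. Then $P$ is symmetric and doubly stochastic with at most $d=9^{r_0}$ nonzero entries per row, and

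$$\|P-J\|_2\le\eta/\sqrt\beta,\qquad d\le9(\sqrt\beta/\eta)^{43}.\tag{5}$$

**The hierarchy.** Take the alphabet $\mathbb A=\mathbb Z_3\times[m]^2$. For $\alpha=(r,i,j)$, put $\theta_\alpha=(e_i-e_j)/\sqrt{6m}$. The matrix $\Theta$ with these columns satisfies

$$\Theta\Theta^{\mathrm T}=I-J,\qquad J\Theta=0.\tag{6}$$

Attach a copy of $\mathbb R^m$ to each word $g$ over $\mathbb A$ of length $|g|\le L$, including the empty word. The total dimension is $N\le2m(3m^2)^L$.

Let $R$ have the block $\theta_\alpha u^{\mathrm T}$ at position $(g,g\alpha)$ for $|g|<L$ and $\alpha\in\mathbb A$, and zeros elsewhere. Define

$$B=\sqrt\beta\Big(\bigoplus_gP\Big)R,\qquad U=\bigoplus_gJ,\qquad\Pi=R^{\mathrm T}R,\qquad G=I+mU+m^2\Pi,$$

$$\Omega_\circ=(I+B)(I+B^{\mathrm T}),\qquad\Sigma_\circ=\Omega_\circ^{-1}.$$

Finally, replace each coordinate by $s$ copies. For a symmetric $N\times N$ matrix $D$, put

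$$\Omega(D)=\Omega_\circ\otimes I_s+D\otimes J_s,\qquad\Gamma=\frac s3\,G\otimes J_s.\tag{7}$$

**Parameters.** The number $w$ will bound the number of nonzero entries per row of $D$. We use two choices:

- (i) $\beta=4$, $L=\lceil\log_2K\rceil$ and $w=d^2$;
- (ii) $L=\lceil55/\gamma\rceil$, $\beta=2K^{1/L}$ and $w=2^Ld^2$.

In both, $m$ is the largest perfect square not exceeding $\sqrt{K/(18d)}$, and $s=\lfloor K/(2w)\rfloor$. By (5), $w\sqrt d\le C$ in case (i) and $w\sqrt d\le CK^{\gamma}$ in case (ii). Thus $m$ and $s$ tend to infinity with $K$. For $K\ge K_0$ we have $\beta\ge4$ and

$$9dm^2+ws\le K,\qquad(2/\beta)^L\le1/m,\qquad N\le K^{L+1},\qquad Ns\le K^{L+2},\tag{8}$$

$$ms\le K^{3/2},\qquad ms\ge cK^{3/2}\ \text{ in case (i)},\qquad ms\ge cK^{3/2-\gamma}\ \text{ in case (ii)}.\tag{9}$$

## 5 Conclusions

Subtracting a known error covariance removes the bias of the sample covariance matrix, but it does not restore the rates available for clean data. In the regimes of Table 1, correlated errors cost a factor $K$ entrywise and a factor $\sqrt K$ in the row sum and spectral norms, until the spectral error reaches constant order. A convex estimator attains these limits.

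The lower bounds concern the whole class $\mathcal G(M,K)$ and a worst-case error covariance. They make no claim about independent errors or about subclasses defined by an irrepresentable condition. Two questions remain open: whether $K^{3/2}\epsilon$ is the exact spectral rate when $p$ is a fixed power of $K$, and what the exact spectral rate is for Gaussian errors, where we determine only the exponent of $K$.

## Appendix

The reductions to testing are the standard ones of Fano and Le Cam [15]. We use repeatedly that a symmetric matrix within $5\eta$ of $I$ in spectral norm has its eigenvalues in $[M^{-1},M]\cap[1/2,2]$.

**Lemma A.1.** Let $p\ge2^{12}$ and $q\le\sqrt p$. Let $(\Omega_0,Q_0)$ and $(\Omega_1,Q_1)$ be $q$-dimensional models satisfying Conditions 1 and 2 with the same error covariance. Suppose that their laws for one observation satisfy

$$n\,\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le(\log p)/8.$$

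Form $p$-dimensional models from $\lfloor\sqrt p\rfloor$ independent blocks, padded with error-free standard normal coordinates. In model $j$, block $j$ follows $(\Omega_1,Q_1)$ and the other blocks follow $(\Omega_0,Q_0)$.

These models satisfy Conditions 1 and 2 with a common $\Sigma^A$. Every estimator of $j$ fails with probability at least $1/2$ in one of them. For each of $\|\cdot\|_{\max}$, $\|\cdot\|_\infty$ and $\|\cdot\|_2$, every estimator of $\Omega$ has error at least $\|\Omega_1-\Omega_0\|/2$ with probability at least $1/2$ in one of them.

**Proof.** The first assertion is immediate. Let $j$ be uniform. Comparison with the model in which all blocks follow $(\Omega_0,Q_0)$ bounds the mutual information by $(\log p)/8$. By Fano's inequality, the success probability is at most

$$\frac{(\log p)/8+\log2}{(\log p)/2-\log2}\le\frac12.$$

Distinct models are at distance $\|\Omega_1-\Omega_0\|$ in each norm, so an error below half of this distance identifies $j$. ∎

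**Proof of Theorem 1.** Each coordinate of $z$ is sub-Gaussian with variance parameter $M+\sigma^2$, so products of two coordinates are sub-exponential. As $\epsilon\le1$, Bernstein's inequality and a union bound give $\|\hat\Sigma-\Sigma\|_{\max}\le C_0\epsilon$ with probability at least $1-2/p$. We work on this event.

The column $\omega_i$ of $\Omega$ has $\|\omega_i\|_1\le M\sqrt{K+1}$, so it is feasible in (1). Hence $\|\hat\omega_i\|_1\le\|\omega_i\|_1$, and $h=\hat\omega_i-\omega_i$ satisfies

$$\|h\|_1\le2\sqrt{K+1}\,\|h\|_2,\qquad\|\Sigma h\|_\infty\le\|(\Sigma-\hat\Sigma)\hat\omega_i\|_\infty+\mu\le2\mu.$$

It follows that $\|h\|_\infty\le2\mu\|\Omega\|_\infty\le CK\epsilon$. Moreover,

$$\|h\|_1^2\le4(K+1)M\,h^{\mathrm T}\Sigma h\le8(K+1)M\mu\|h\|_1,$$

so $\|h\|_1\le CK^{3/2}\epsilon$. The objective (2) is therefore at most $CK^{3/2}\epsilon$ at $\Omega$, and hence also at $\hat\Omega$. The triangle inequality gives the first two bounds. The third follows from $\|\hat\Omega-\Omega\|_2\le\min\{M,\|\hat\Omega-\Omega\|_\infty\}$. ∎

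**Proof of Theorem 2.** Use (4) with $0<t\le\min\{\eta,\sigma^2/2\}$. We have $\|\Omega_0-I\|_2\le(1+\sqrt2)\eta$ and $\|y\|_2^2\le2$. Both matrices are thus within $5\eta$ of $I$, and they belong to $\mathcal G(M,K)$. Also $y_1=y_2=\eta$, and $y_j\ge k^{-1/2}$ for $j>2$. Hence

$$(\Omega_1-\Omega_0)_{12}=t\eta^2,\qquad\|\Omega_1-\Omega_0\|_\infty\ge t\eta\sqrt k.\tag{A1}$$

By the Sherman–Morrison formula, $\Omega_1^{-1}=\Omega_0^{-1}-t'vv^{\mathrm T}$ with $0<t'\le t$. Put

$$\zeta=t'v^{\mathrm T}(\Omega_0^{-1}+\sigma^2kvv^{\mathrm T})^{-1}v\le\frac t{\sigma^2k}\le\frac12.$$

Then

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)=\frac{-\zeta-\log(1-\zeta)}2\le\frac{t^2}{\sigma^4k^2}.\tag{A2}$$

For (a), take the largest allowed $k$ and $t=ck\epsilon$ with $c$ small. Condition 3 gives $t\le c$. The claim follows from (A1), (A2) and Lemma A.1, in which all models now have the same Gaussian error law.

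For the lower bound in (b), take $t=\omega_0/\eta^2$. Let $k$ be the largest power of two not exceeding $\min\{K-1,\eta^2/(9t^2)\}$, so that $k\ge cK_*$. The $(1,2)$ entry is zero in $\Omega_0$ and equals $\omega_0$ in $\Omega_1$. Every other off-diagonal entry of either matrix has magnitude at least $\eta/\sqrt k-2t\ge t\ge\omega_0$, and the diagonal entries are at least $1/2$. The support therefore identifies $j$ in Lemma A.1, and (A2) verifies the hypothesis of that lemma.

For the upper bound in (b), each row has Euclidean norm at most $M$, so it has at most $M^2/\omega_0^2$ nonzero entries. Apply Theorem 1 with degree $\min\{K,\lfloor M^2/\omega_0^2\rfloor\}\le M^2K_*$. The entrywise error is below $\omega_0/2$, so thresholding at $\omega_0/2$ recovers the support. ∎

The remaining proofs use the notation of Section 4.2. Call a symmetric $N\times N$ matrix $F$ *admissible* if $F=UFU$ and $F\Pi=\Pi F$. Write

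$$\mathcal L(F)=F-BF-FB^{\mathrm T}+B^{\mathrm T}BF+FB^{\mathrm T}B.$$

**Lemma A.2.**

(a) $U$ and $\Pi$ are orthogonal projections with $U\Pi=\Pi U=\Pi$. Moreover, $B\Pi=BU=B$, $UB=0$, $B^2=0$ and $\|B\|_2\le\eta$. The diagonal entries of $\Gamma$ are at most one.

(b) If $D$ is symmetric with at most $w$ nonzero entries per row and $\|D\|_2\le2\eta$, then $\Omega(D)\in\mathcal G(M,K)$ and

$$\Omega(D)^{-1}-\Omega(0)^{-1}=\{(\Omega_\circ+D)^{-1}-\Sigma_\circ\}\otimes J_s.$$

(c) For admissible $F$, we have $\Sigma_\circ(F-BFB^{\mathrm T})\Sigma_\circ=\mathcal L(F)$. In both the spectral and the Frobenius norm,

$$\|G^{-1/2}\mathcal L(F)G^{-1/2}\|\le2\|F\|/m.$$

(d) If $F$ is admissible, $\|F\|_2<1$ and $T=I+F$, then

$$(\Omega_\circ+T^{-1}-I+BFB^{\mathrm T})^{-1}=\Sigma_\circ+\mathcal L(F)+FB^{\mathrm T}BF.$$

**Proof.** (a) Every nonempty word has one parent. By (6), $RR^{\mathrm T}$ is therefore block diagonal, with block $I-J$ for $|g|<L$ and zero otherwise. Hence $RR^{\mathrm T}R=R$, so $\Pi$ is a projection and $B\Pi=B$. The other identities follow from $RU=R$ and $JP\Theta=0$.

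The nonzero blocks of $BB^{\mathrm T}$ are diagonal blocks equal to $\beta(P^2-J)=\beta(P-J)^2$. Thus $\|B\|_2\le\eta$ by (5). The diagonal entries of $U$ equal $1/m$, and those of $\Pi$ are at most $\max_\alpha\|\theta_\alpha\|_2^2/m\le m^{-2}$. So those of $G$ are at most 3.

(b) We have

$$\Omega(D)=\Omega_\circ\otimes(I-J_s)+(\Omega_\circ+D)\otimes J_s$$

and $\|\Omega_\circ-I\|_2\le3\eta$. This gives the eigenvalue bounds and the formula for the inverse.

A given coordinate of $P\theta_\alpha$ is nonzero for at most $6dm$ letters $\alpha$. Hence $B$ has at most $6dm^2$ nonzero entries per row. The rows of $B^{\mathrm T}$ have at most $2d$, and those of $I+BB^{\mathrm T}$ have at most $m$. So each row of $\Omega(D)$ has at most $9dm^2+ws\le K$ nonzero entries.

(c) As $B^2=0$, we have $\Sigma_\circ=(I-B^{\mathrm T})(I-B)$. With $W=B-B^{\mathrm T}B$, part (a) gives $\Sigma_\circ B=W$ and $\Sigma_\circ U=U-W$. Therefore

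$$\Sigma_\circ(F-BFB^{\mathrm T})\Sigma_\circ=(U-W)F(U-W)^{\mathrm T}-WFW^{\mathrm T}=F-WF-FW^{\mathrm T}=\mathcal L(F).$$

Since $U$ and $\Pi$ commute,

$$\|G^{-1/2}\|_2\le1,\qquad\|UG^{-1/2}\|_2\le m^{-1/2},\qquad\|\Pi G^{-1/2}\|_2\le m^{-1}.\tag{A3}$$

The terms $F$, $B^{\mathrm T}BF$ and $FB^{\mathrm T}B$ are unchanged by multiplication by $U$ on both sides. Also $BF=B\Pi F=BF\Pi$. The norm in question is thus at most $(1+2\eta+2\eta^2)\|F\|/m$.

(d) The matrix to be inverted equals $(T^{-1}+B)T(T^{-1}+B^{\mathrm T})$. Since $FB=0$, we have $TB=T^{-1}B=B$. Thus $T^{-1}+B=T^{-1}(I+B)$ has inverse $(I-B)T$. The required inverse is

$$T(I-B^{\mathrm T})T^{-1}(I-B)T=T-BT-TB^{\mathrm T}+TB^{\mathrm T}BT.$$

Substituting $T=I+F$ gives the claim. ∎

**Proof of Proposition 1.** Use choice (i) for the first assertion and choice (ii) for the second.

**Step 1: A sparse perturbation.** Define

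$$t_0=t,\qquad\tau_\ell=\frac{t_\ell}{1+t_\ell},\qquad t_{\ell+1}=-\frac{\tau_\ell}\beta.$$

By induction, $|t_\ell|\le t(2/\beta)^\ell$ and $|\tau_\ell|\le2|t_\ell|$. The matrix $F=\bigoplus_gt_{|g|}J$ has norm $t$. It is admissible because $\Pi$ only connects words of equal length.

With $T=I+F$, the matrix $T^{-1}-I+BFB^{\mathrm T}$ is block diagonal. Its block at a word of length $\ell<L$ is

$$-\tau_\ell J+\beta t_{\ell+1}(P^2-J)=-\tau_\ell P^2,\tag{A4}$$

and its block at a word of length $L$ is $-\tau_LJ$. Write this matrix as $D+D_L$, where $D$ consists of the blocks (A4).

Then $D$ has at most $d^2\le w$ nonzero entries per row. Moreover,

$$t/2\le\|D\|_2\le\|D+D_L\|_2\le2t,\qquad\|D_L\|_2\le2t/m,$$

where the last bound uses (8). Put $\Omega_0=\Omega(0)$ and $\Omega_1=\Omega(D)$. Both belong to $\mathcal G(M,K)$ by Lemma A.2(b), and their spectral distance is $\|D\|_2$.

**Step 2: The change in covariance.** Both $\Omega_\circ+D$ and $\Omega_\circ+D+D_L$ are within $5\eta$ of $I$. Their inverses therefore differ by at most $4\|D_L\|_2\le8t/m$ in spectral norm. By Lemma A.2(c), Lemma A.2(d) and (A3),

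$$\big\|G^{-1/2}\{(\Omega_\circ+D)^{-1}-\Sigma_\circ\}G^{-1/2}\big\|_2\le\frac{8t+2t+\eta^2t^2}m\le\frac{11t}m.$$

Tensoring with $J_s$ gives

$$\pm(\Omega_1^{-1}-\Omega_0^{-1})\preceq\frac{33t}{ms}\,\Gamma.$$

The bounds on $q=Ns$ and on $\delta$ follow from (8) and (9). ∎

**Proof of Theorem 3.** Apply Proposition 1 with $t=c\min\{1,K^{3/2}\epsilon\}$. Put $E=\Omega_1^{-1}-\Omega_0^{-1}$ and $b=\sigma^2/4$. For $c$ small enough,

$$\|E\|_2\le2M^2t\le b,\qquad\rho:=\delta/b\le\min\{1,\epsilon\}/3.$$

By (3), the matrices $\Gamma_\pm=b(\Gamma\pm E/\delta)$ are positive semidefinite with diagonal entries at most $2b$. Define

$$Q_0=\tfrac12N(0,bI+\Gamma_+)+\tfrac12N(0,bI+\Gamma_-),$$

$$Q_1=\tfrac{1+\rho}2N(0,bI-E+\Gamma_+)+\tfrac{1-\rho}2N(0,bI-E+\Gamma_-).$$

Both laws have covariance $b(I+\Gamma)$, because $\rho bE/\delta=E$. Each Gaussian component has coordinate variances at most $4b=\sigma^2$, so both laws satisfy Condition 2.

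Under $(\Omega_0,Q_0)$ and under $(\Omega_1,Q_1)$, an observation is a mixture of the same two laws $N(0,\Omega_0^{-1}+bI+\Gamma_\pm)$. Only the weights differ. The divergence of the mixtures is at most that of the weights, so

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\rho^2\le\frac{\log p}{9n}.$$

For large $K$, we have $2(\log_2K+3)\log K\le4(\log K)^2$, and hence $q\le\sqrt p$. Lemma A.1 gives the first assertion. The second follows in the same way with $t=c\min\{1,K^{3/2-\gamma}\epsilon\}$ and $q\le K^{60/\gamma}$. ∎

For Gaussian errors we randomize the positions of the perturbed entries. A Latin square of order $m$ is a set $\Lambda\subset[m]^3$ in which any values of any two coordinates occur in exactly one triple.

We use a result of Jain and Pham [16, Section 1], who report that Keevash obtained essentially the same result independently. There is an absolute constant $C_*$ such that, for all large $m$, some random Latin square of order $m$ satisfies

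$$\Pr(\mathcal S\subset\Lambda)\le(C_*/m)^{|\mathcal S|}\qquad\text{for every }\mathcal S\subset[m]^3.\tag{A5}$$

**Lemma A.3.** For large $m$, there are a random $m\times m$ permutation matrix $S$ and a random matrix $f\in\{0,1\}^{\mathbb A\times\mathbb A}$, with two ones in each row and each column, such that

$$\Theta f\Theta^{\mathrm T}=J-S,\qquad\Theta^{\mathrm T}\Theta f=f\Theta^{\mathrm T}\Theta.\tag{A6}$$

If $f'$ is an independent copy of $f$, then for all $x\ge0$,

$$\log\mathbb Ee^{x\langle f,f'\rangle}\le\psi(x):=\exp\{6C_*(e^{6x}-1)\}-1.\tag{A7}$$

**Proof.** Draw $\Lambda$ as in (A5) and an independent uniform permutation $\pi$ of $[m]$. Put $S=\sum_ie_ie_{\pi(i)}^{\mathrm T}$.

Each $(i_0,i_1,i_2)\in\Lambda$ defines a triangle consisting of the three letters $(r,i_r,i_{r+1})$, $r\in\mathbb Z_3$. These triangles partition $\mathbb A$, and the three vectors $\theta_\alpha$ of a triangle sum to zero.

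The triangle containing $(r,i,j)$ has two other letters, $(r+1,j,k)$ and $(r+2,k,i)$, for some $k$ determined by $\Lambda$. Let row $(r,i,j)$ of $f$ have its ones in the columns

$$(r+1,\pi(j),\pi(k))\qquad\text{and}\qquad(r+2,\pi(k),\pi(i)).$$

Then column $(r,\pi(i),\pi(j))$ has its ones in the rows $(r+1,j,k)$ and $(r+2,k,i)$. Since each triangle sums to zero,

$$f\Theta^{\mathrm T}=-\Theta^{\mathrm T}S,\qquad\Theta f=-S\Theta.$$

Together with (6), these identities give (A6).

Let primes refer to the independent copy, and let $\nu$ be the number of $i$ with $\pi(i)=\pi'(i)$. Condition on $\pi$, $\pi'$ and $\Lambda'$. A common one in row $(r,i,j)$ requires $\pi(i)=\pi'(i)$ or $\pi(j)=\pi'(j)$, which leaves at most $6m\nu$ rows. It also requires $\pi(k)=\pi'(k')$, which specifies one triple that must belong to $\Lambda$.

Let $\mathcal S$ be the set of these triples, so that $|\mathcal S|\le6m\nu$. Each triple of $\Lambda$ accounts for six ones of $f$. Hence $\langle f,f'\rangle\le6|\Lambda\cap\mathcal S|$. Expanding over the subsets of $\mathcal S$ and using (A5), we obtain

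$$\mathbb E\big[e^{x\langle f,f'\rangle}\mid\pi,\pi',\Lambda'\big]\le\Big\{1+\frac{C_*(e^{6x}-1)}m\Big\}^{6m\nu}\le\{1+\psi(x)\}^\nu.$$

Finally, $\mathbb E\binom\nu j=1/j!$ for $j\le m$, so $\mathbb E\{1+\psi(x)\}^\nu\le e^{\psi(x)}$. ∎

**Proof of Theorem 4.** Use choice (ii). Since $2L+12\le120/\gamma$, we have $n\ge K^{2L+12}$ and $Ns\le p$. It suffices to work in dimension $Ns$ and to pad with error-free standard normal coordinates. The error law is $N(0,\sigma^2\Gamma)$, which satisfies Condition 2 by Lemma A.2(a).

**Step 1: A random sparse perturbation.** For each pair $(g,g')$ of words of equal length less than $L$, draw an independent copy $(f^{gg'},S^{gg'})$ from Lemma A.3. Let $\mathcal E_0$ consist of the pair of empty words, and put

$$\mathcal E_{\ell+1}=\{(g\alpha,g'\alpha'):(g,g')\in\mathcal E_\ell,\ f^{gg'}_{\alpha\alpha'}=1\}.$$

Each word of length $\ell$ occurs $2^\ell$ times as a first member and $2^\ell$ times as a second member of a pair in $\mathcal E_\ell$.

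Let $V_\ell$ have the block $J$ at each position in $\mathcal E_\ell$ and zeros elsewhere. Put $V=\sum_{\ell=0}^LV_\ell$ and

$$F=\sum_{\ell=0}^L\beta^{-\ell}(V_\ell+V_\ell^{\mathrm T}),\qquad F_L=\beta^{-L}(V_L+V_L^{\mathrm T}),\qquad D=-F+BFB^{\mathrm T}+F_L.\tag{A8}$$

The projection $\Pi$ vanishes at the empty word and acts as $\Theta^{\mathrm T}\Theta\otimes J$ on the children of each word. The second identity in (A6) therefore shows that $F$ is admissible.

By the first identity, $BV_{\ell+1}B^{\mathrm T}$ has the block $\beta(J-PS^{gg'}P)$ at $(g,g')\in\mathcal E_\ell$ and zeros elsewhere. Also $BV_0B^{\mathrm T}=0$. The multiples of $J$ in $D$ thus cancel. We obtain $D=-(Y+Y^{\mathrm T})$, where $Y$ has the block $\beta^{-\ell}PS^{gg'}P$ at each $(g,g')\in\mathcal E_\ell$ with $\ell<L$.

Hence $D$ has at most $2^Ld^2=w$ nonzero entries per row. The matrix $Y$ is nonnegative with row and column sums at most one, and its block at the empty words fixes $u$. So $\|D\|_2=2$. By Lemma A.2(b), for $0<h\le\eta$,

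$$\Omega(hD)\in\mathcal G(M,K),\qquad\|\Omega(hD)-\Omega(0)\|_2=2h.\tag{A9}$$

**Step 2: The overlap of two draws.** For an independent copy $V'$ of $V$,

$$\langle V,V'\rangle=\sum_{\ell=0}^L|\mathcal E_\ell\cap\mathcal E'_\ell|.$$

Each common pair descends from a common pair, and distinct pairs use independent matrices. This sum is therefore the total size of generations $0,\dots,L$ of a Galton–Watson process with offspring distributed as $\langle f,f'\rangle$.

Conditioning on the first generation and using (A7) inductively gives $\log\mathbb Ee^{x\langle V,V'\rangle}\le x_L$, where $x_0=x$ and $x_{\ell+1}=x+\psi(x_\ell)$. As $x\to0$, we have $x_L\to0$. Thus there is $x_*>0$, depending only on $L$, such that

$$\mathbb Ee^{x_*\langle V,V'\rangle}\le3/2.\tag{A10}$$

**Step 3: The effect on the observations.** Choose an orthonormal basis of $\mathbb R^s$ that starts with $\mathbf 1_s/\sqrt s$. An observation under $\Omega(hD)$ then splits into $s$ independent Gaussian vectors in $\mathbb R^N$, and only the first depends on $hD$. At $h=0$, its covariance is

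$$H=\Sigma_\circ+\frac{\sigma^2s}3G.$$

After multiplication by $H^{-1/2}$, its covariance under $\Omega(hD)$ is $I+\Delta$, where

$$\Delta=H^{-1/2}\{(\Omega_\circ+hD)^{-1}-\Sigma_\circ\}H^{-1/2}.$$

We have $\|H^{-1}\|_2\le2$. By the resolvent identity and Lemma A.2(c),

$$\Delta=h\Psi(V)+O(h^2),\qquad\Psi(V)=H^{-1/2}\{\mathcal L(F)-\Sigma_\circ F_L\Sigma_\circ\}H^{-1/2}=O(1).\tag{A11}$$

Here the $O$ terms are in spectral norm, with absolute constants.

The matrices $V_\ell$ occupy disjoint, fixed blocks of $V$. So (A8) and (A11) define $\Psi$ as a linear map on the span of the possible values of $V$. On this span $F$ is admissible, $\|F\|_F\le2\|V\|_F$, and $\|F_L\|_F\le2\|V\|_F/m$ by (8). Lemma A.2(c) and $H\succeq\sigma^2sG/3$ give

$$\|\Psi(V)\|_F\le\frac3{\sigma^2s}\cdot\frac{4+8}m\|V\|_F=\kappa\|V\|_F,\qquad\kappa=\frac{36}{\sigma^2ms}.$$

Consequently, for every integer $j\ge1$,

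$$\mathbb E\langle\Psi(V),\Psi(V')\rangle^j=\big\|\Psi^{\otimes j}\,\mathbb EV^{\otimes j}\big\|^2\le\kappa^{2j}\big\|\mathbb EV^{\otimes j}\big\|^2=\kappa^{2j}\,\mathbb E\langle V,V'\rangle^j,\tag{A12}$$

where tensors carry the Euclidean norm.

**Step 4: The second moment.** Take $h=c\,ms/\sqrt n$, with $c\le1$ so small that $nh^2\kappa^2/2\le x_*$. By (8), (9) and $n\ge K^{2L+12}$, the number $h$ is small for large $K$, and

$$nNh^3\le K^{L+11/2}/\sqrt n\le K^{-1/2}.$$

Let $\mathcal R$ be the likelihood ratio of the sample under the random alternative $\Omega(hD)$, averaged over $D$, with respect to $\Omega(0)$. Gaussian integration gives

$$\mathbb E_0\mathcal R^2=\mathbb E\det(I-\Delta\Delta')^{-n/2},$$

where $\Delta'$ is an independent copy of $\Delta$. Expanding the logarithm and using (A11), we have, uniformly over both draws,

$$-\log\det(I-\Delta\Delta')=h^2\langle\Psi(V),\Psi(V')\rangle+O(Nh^3).$$

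Applying (A12) to each term of the exponential series, and then (A10), yields

$$\mathbb E_0\mathcal R^2\le e^{O(K^{-1/2})}\,\mathbb Ee^{x_*\langle V,V'\rangle}\le2$$

for $K\ge K_0$. The total variation distance between the two laws of the sample is therefore at most $1/2$. The two error probabilities of any test sum to at least $1/2$.

Apply this to the test that rejects $\Omega(0)$ when $\|\tilde\Omega-\Omega(0)\|_2\ge h$. By (A9), we get $\Pr(\|\tilde\Omega-\Omega\|_2\ge h)\ge1/4$ either for $\Omega=\Omega(0)$ or for some $\Omega=\Omega(hD)$. Finally, $h\ge cK^{3/2-\gamma}/\sqrt n$ by (9). ∎
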